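\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}

\begin{document}
\title{Asymptotically Exact Performance Bounds for Single and Tandem Queues under Independent Long Memory FBM Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fluid queues under fractional Brownian motion (fBm) traffic with Hurst parameter $H\in(\frac12,1)$. For a single constant rate server we prove an upper bound on the overflow probability that holds at every buffer size above an explicit threshold. The bound is in closed form apart from Pickands' constant, and the ratio of the true probability to the bound increases to one. We then consider a constant rate through flow that receives the leftover service of $n$ identical servers in series with independent fBm cross traffic. We prove that its end-to-end backlog behaves like a deterministic term $n\mu$ plus the \emph{maximum} of $n$ isolated queues. Given an arbitrarily small tolerance in the per-hop constant $\mu$, the resulting upper and lower bounds on the tail hold up to a factor that tends to one with the buffer size, uniformly in $n$. It follows that the end-to-end backlog exceeded with probability $\varepsilon\le\frac12$ is asymptotic to $n\mu$ plus the Weibull quantile of a single queue whenever $n+1/\varepsilon\to\infty$.
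\end{abstract}

\section{Introduction}
\label{sec:intro}
Two facts made queuing theory a practical tool for network design. The backlog of a memoryless queue has a simple exact law, and the backlog along a path of such queues is a sum of independent variables with that law. Neither fact carries over to aggregate Internet traffic, which exhibits long-range dependence (LRD) \cite{leland94} and is commonly modeled by fractional Brownian motion (fBm) with Hurst parameter $H\in(\frac12,1)$. Links are instead dimensioned with the Weibull approximation $e^{-I(b)}$ of the probability that the backlog exceeds $b$, where $I(b)$ is proportional to $b^{2-2H}$ \cite{norros94,duffield95}.

The stochastic network calculus \cite{chang00,ciucu06,fidler06} replaces exact laws by guaranteed bounds. Rizk and Fidler \cite{rizk09} extended it to fBm. They derived a sample path envelope from Boole's inequality and obtained end-to-end bounds in $\mathcal{O}\bigl(n(\log n)^{1/(2-2H)}\bigr)$ for $n$ systems in series. These guarantees have a price. At a single system the bound exceeds the true probability by a factor that grows polynomially in $b$. In a network the exponent of the bound is of the order of $I(b/n)$, so that a rare burst is budgeted at every hop. The effect of independence between the hops is posed as an open question in \cite{rizk09}.

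In this paper we derive bounds that are exact in the tail, first for a single system and then for independent systems in series. For the backlog $B$ at a constant rate server we prove in Th.~\ref{thm:single} that
\begin{equation*}
\PP[B>b]\le K\Bigl(I(b)-\frac{1}{2-2H}\Bigr)^{\frac{1}{2H}-1}e^{-I(b)}
\qquad\text{whenever } I(b)>\frac{1}{2-2H}.
\end{equation*}
Here $K$ is the constant of the exact asymptotics \cite{narayan98,husler99}, and the ratio of the left side to the right side increases to one. The proof uses no union bound. It combines two conservation laws, one with respect to time and one with respect to the capacity of the server.

For the end-to-end backlog $B_n$ of a constant rate flow that receives the leftover service of $n$ identical systems with independent fBm cross traffic, Th.~\ref{thm:e2e} makes precise the relation
\begin{equation*}
B_n\approx n\mu+\max\{\text{backlogs of $n$ independent isolated systems}\}
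\end{equation*}
in the tail and uniformly in $n$. Thus, queues can be analyzed in isolation under LRD as well, with a maximum in the place of the sum known from product form networks. Each hop costs a constant $\mu$ that does not depend on the violation probability, and a rare burst has to be budgeted only once. The statement is false for $H=\frac12$. We characterize $\mu$ as a limit and do not obtain it in closed form.

Sect.~\ref{sec:related} introduces the model and reviews earlier results. Sect.~\ref{sec:single} treats the single system, Sect.~\ref{sec:leftover} the leftover service, and Sect.~\ref{sec:e2e} tandem systems. Sect.~\ref{sec:conclusions} concludes. Two technical lemmas are proven in the appendix.

\section{Related Work on FBM Queues and Tandem Systems}
\label{sec:related}
Throughout, time is continuous, $H\in(\frac12,1)$, and $a=2H-1$. An fBm $Z(t)$ is a continuous centered Gaussian process with stationary increments, $Z(0)=0$, and variance $\sigma^2|t|^{2H}$. Traffic with mean rate $\lambda$ has cumulative arrivals $A(t)=\lambda t+Z(t)$, and $A(s,t)=A(t)-A(s)$. As usual for this model, negative increments are admitted. At a server with capacity $C$ and spare capacity $c=C-\lambda>0$ the steady state backlog is distributed as
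\begin{equation*}
B=\sup_{t\ge0}\{Z(t)-ct\},\qquad\text{and we write}\quad G(b)=\PP[B>b].
\end{equation*}
A slotted model as in \cite{rizk09} restricts all suprema to integer times, so that our upper bounds apply to it as well. Define
\begin{equation}
I(b)=\frac{1}{2\sigma^2}\Bigl(\frac{c}{H}\Bigr)^{2H}\Bigl(\frac{b}{1-H}\Bigr)^{2-2H},\qquad x(b)=\sqrt{2I(b)}=\min_{t>0}\frac{b+ct}{\sigma t^H}.
\label{eq:I}
\end{equation}
The minimum is attained at the time scale $t^*=Hb/((1-H)c)$. Keeping only this largest term gives the lower bound $G(b)\ge\bar\Phi(x(b))$, where $\bar\Phi$ is the standard normal tail, and suggests the approximation $\varepsilon_a=e^{-I(b)}$ \cite{norros94}. The approximation is logarithmically exact \cite{duffield95}.

We use two sharper asymptotic results. Narayan \cite{narayan98} and H\"usler and Piterbarg \cite{husler99} determined the prefactor. In the form given in \cite{husler99}, as $b\to\infty$,
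\begin{equation}
G(b)\sim K\,I(b)^{\frac1{2H}-1}e^{-I(b)},\qquad K=\frac{\mathcal{H}_{2H}}{2\sqrt{H(1-H)}} .
\label{eq:HP}
\end{equation}
Pickands' constant is $\mathcal{H}_{2H}=\lim_{T\to\infty}T^{-1}\EE\sup_{t\in[0,T]}\exp(\sqrt2Z(t)-t^{2H})$ with $\sigma=1$. Numerical estimates are tabulated in \cite{dieker14}. From (\ref{eq:HP}) it follows that $B$ has moments of all orders and that
\begin{equation}
G(b+y)\sim G(b)\qquad\text{if } y=o(b^{a}).
\label{eq:longtail}
\end{equation}
Piterbarg \cite{piterbarg01}, see also \cite{debicki14}, proved for the stationary process $V(s)=\sup_{t\ge s}\{Z(t)-Z(s)-c(t-s)\}$ that
\begin{equation}
\PP\Bigl[\sup_{s\in[0,T(b)]}V(s)>b\Bigr]\sim G(b)\qquad\text{if } T(b)=o(b^{a/H}).
\label{eq:Pit}
\end{equation}

These limits give no guarantee at any particular buffer size. Neither does the generalized Gamma approximation that is built on (\ref{eq:HP}) in \cite{chen13}. Among rigorous results, the Gamma bound of \cite{rizk09} is of the order of $b^{2-H}\varepsilon_a$. A comparison with time-changed Brownian motion that goes back to D\k{e}bicki et al., see \cite[Sect.~2]{bisewski21}, bounds $G(b)$ by an integral that is asymptotic to $\sqrt{H/(1-H)}\,\varepsilon_a$. By (\ref{eq:HP}) both exceed $G(b)$ by a factor that diverges, as does any constant multiple of $\varepsilon_a$.

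For tandem systems and traffic with exponential tails, delay bounds grow as $n\log n$ without independence \cite{ciucu06,burchard11} and linearly with it \cite{fidler06}. The moment generating function method of \cite{fidler06} does not cover fBm with LRD, for which $\sum_t\EE e^{\theta(Z(t)-ct)}$ diverges at every $\theta>0$. Logarithmic many-sources asymptotics for Gaussian networks of fixed size are studied in \cite{zubeldia21}. Long tandems with independent service times are treated as last passage problems in \cite{glynn91,baccelli00}, and Gaussian concentration is applied to the Brownian case in \cite{hambly02}. Lem.~\ref{lem:linear} below adapts these methods.

The results closest in spirit to Th.~\ref{thm:e2e} are the single big jump asymptotics for networks of fixed size with independent subexponential service times \cite{baccelli99,baccelli04}. In our setting the increments are Gaussian and dependent in time, a burst is an excursion whose duration is proportional to $b$, and the estimates are uniform in the size of the network. We borrow the truncated Chernoff bound from the theory of sums with Weibull tails \cite{nagaev69}. Other standard tools that we use are rate conservation \cite{miyazawa94}, Gaussian integration by parts, and the Gaussian concentration inequality \cite{ledoux01}. The last states that an almost surely finite supremum $Y$ of a separable centered Gaussian process with variances at most one is integrable and satisfies
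\begin{equation}
\PP[Y-\EE Y>y]\le e^{-y^2/2},\qquad \PP[Y-\EE Y<-y]\le e^{-y^2/2},\qquad y\ge0.
\label{eq:borell}
\end{equation}
In all proofs we choose the unit of data such that $\sigma=1$.

\section{Asymptotically Exact Bound for FBM Sample Paths}
\label{sec:single}
The largest term approximation assumes that an overflow builds up in exactly the time $t^*$. In this section we show that the prefactor in (\ref{eq:HP}) is caused by the spread of the actual build-up time around $t^*$, and we bound this spread.

\subsection{Conservation Laws}
We consider one sample path of $Z$ at all spare capacities simultaneously. Let
\begin{equation*}
Q(c)=\sup_{t\ge0}\{Z(t)-ct\},\qquad c>0,
\end{equation*}
and let $T(c)$ be the smallest maximizer. By the laws of the iterated logarithm at zero and at infinity, almost surely both are positive and finite for all $c$. The function $Q$ is convex, and each maximizer $t$ at $c$ gives a subgradient $-t$. Hence $T$ is nonincreasing, and for all but countably many $c$ the maximizer is unique and $Q'(c)=-T(c)$. By Fubini's theorem and self-similarity, the maximizer is almost surely unique for each fixed $c$. Since $cT(c)/2\le Q(c/2)$, all moments of $T(c)$ are finite. We normalize the backlog and its build-up time as
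\begin{equation*}
X=\Bigl(\frac{c}{H}\Bigr)^{H}\Bigl(\frac{Q(c)}{1-H}\Bigr)^{1-H},\qquad U=\frac{(1-H)\,c\,T(c)}{H\,Q(c)} .
\end{equation*}
Thus $X=x(b)$ and $U=T(c)/t^*$ with $b=Q(c)$. By self-similarity the law of $(X,U)$ does not depend on $c$. We write $\bar F(x)=\PP[X>x]$, so that $G(b)=\bar F(x(b))$.

\begin{lem}[\textbf{Conservation in Time}]
\label{lem:time}
For every Borel set $\mathcal{A}\subset(0,\infty)$ it holds that $\EE[U^a;X\in \mathcal{A}]=\int_{\mathcal{A}} x\bar F(x)\,dx$. In particular, $X$ has a density $f$.
\end{lem}
\begin{proof}
Let $c=1$, $Q=Q(1)$, $T=T(1)$, and $S(t)=Z(t)-t$. Let $\Psi$ be a smooth function that vanishes on $(-\infty,\delta]$ for some $\delta>0$ and whose second derivative has compact support. Put $g=\Psi'$. For $h\in(0,1)$ define $Q_h,T_h$ from $Z_h(t)=Z(h+t)-Z(h)$ in the way that $Q,T$ are defined from $Z$. The two pairs have the same law, and
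\begin{equation*}
Q=\max\Bigl\{\sup_{t\in[0,h]}S(t),\;S(h)+Q_h\Bigr\}.
\end{equation*}
Let $N=\sup_{t\in[0,h]}|S(t)|$, so that $\EE N^2=\mathcal{O}(h^{2H})$. The values $\Psi(Q)$ and $\Psi(S(h)+Q_h)$ agree if $N\le\delta$. Otherwise they differ by at most $2\|g\|_\infty N\le2\|g\|_\infty N^2/\delta$. Taylor's formula yields
\begin{equation}
0=\EE\Psi(Q)-\EE\Psi(Q_h)=\EE[g(Q_h)Z(h)]-h\,\EE g(Q)+\mathcal{O}(h^{2H}).
\label{eq:taylor}
\end{equation}

The covariance of $Z(h)$ and $Z_h(t)$ is
\begin{equation*}
k_h(t)=H\int_0^h\bigl((t+s)^a-s^a\bigr)ds\;\in\;[0,hHt^a].
\end{equation*}
Weighting the measure by $\exp(\theta Z(h)-\theta^2h^{2H}/2)$ adds the mean $\theta k_h$ to $Z_h$. Therefore
\begin{equation*}
\EE\bigl[g(Q_h)e^{\theta Z(h)-\theta^2h^{2H}/2}\bigr]=\EE g(Y_\theta),\qquad Y_\theta=\sup_{t\ge0}\{Z_h(t)-t+\theta k_h(t)\}.
\end{equation*}
The function $\theta\mapsto Y_\theta$ is convex. Its derivative at zero is $k_h(T_h)$, because the maximizer is unique at $\theta=0$ and the maximizers stay in a bounded set for $|\theta|\le1$. For such $\theta$ we have $0\le Y_\theta\le\sup_t\{Z_h(t)-t/2\}+\text{const}$, which by convexity gives an integrable bound on the difference quotients. Differentiating at $\theta=0$ we obtain $\EE[g(Q_h)Z(h)]=\EE[g'(Q)k_h(T)]$.

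We insert this into (\ref{eq:taylor}), divide by $h$, and let $h\to0$. Since $2H>1$ and $k_h(t)/h\to Ht^a$, dominated convergence gives
\begin{equation*}
\EE g(Q)=H\,\EE[g'(Q)T^a].
\end{equation*}
Now take $g(q)=\psi(x(q))$ for $q\ge0$, where $\psi(0)=0$ and $\psi'$ is smooth with compact support in $(0,\infty)$. With $t^*=HQ/(1-H)$ we have $T=Ut^*$, $X=(t^*)^{1-H}/H$, and $g'(Q)=\psi'(X)HX/t^*$. The identity becomes
\begin{equation*}
\int_0^\infty\psi'(x)\bar F(x)\,dx=\EE\psi(X)=\EE\bigl[\psi'(X)U^a/X\bigr].
\end{equation*}
As $\psi'$ is arbitrary, the first claim follows. Since $U>0$, it implies $\PP[X\in \mathcal{A}]=0$ for every Lebesgue null set $\mathcal{A}$.
\end{proof}

The second law uses that the distribution of $(X,U)$ stays the same when the capacity is raised, while the build-up time of each sample path can only decrease.

\begin{lem}[\textbf{Conservation in Capacity}]
\label{lem:capacity}
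It holds that $\EE[U\mid X]=1$. Moreover, let $\varphi\ge0$ be smooth with compact support in $(0,\infty)$, and let $\ell$ be bounded, nondecreasing, and continuously differentiable on $(0,\infty)$. Then
\begin{equation}
H(1-H)\,\EE\bigl[X\varphi'(X)(U-1)\ell(U)\bigr]\le\EE\bigl[\varphi(X)\,U\ell'(U)(1-H+HU)\bigr].
\label{eq:capacity}
\end{equation}
\end{lem}
\begin{proof}
Let $c=e^\tau$ with $\tau\in[0,1]$ and index $Q,T,X,U$ by $\tau$. On each sample path $Q_\tau$ is positive and Lipschitz continuous, and $T_\tau$ is nonincreasing with values in a compact subset of $(0,\infty)$. Define $u(\tau,t)=(1-H)e^\tau t/(HQ_\tau)$, so that $U_\tau=u(\tau,T_\tau)$. From $Q'(c)=-T(c)$ we find for almost all $\tau$ that
\begin{equation}
\frac{d}{d\tau}\log X_\tau=H(1-U_\tau),\qquad\frac{\partial}{\partial\tau}\log u(\tau,t)=\frac{1-H+HU_\tau}{1-H}.
\label{eq:flow}
\end{equation}
Where $X$ is bounded away from zero, $U$ is at most a constant multiple of $T$ and hence integrable. For $\psi$ as in the previous proof, (\ref{eq:flow}) gives
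\begin{equation*}
0=\EE\psi(X_1)-\EE\psi(X_0)=H\,\EE[X\psi'(X)(1-U)].
\end{equation*}
This proves $\EE[U\mid X]=1$.

The function $L(\tau,t)=\varphi(X_\tau)\ell(u(\tau,t))$ is nondecreasing in $t$. For $\tau'<\tau''$ we have $T_{\tau''}\le T_{\tau'}$, and thus
\begin{equation*}
L(\tau'',T_{\tau''})-L(\tau',T_{\tau'})\le\int_{\tau'}^{\tau''}\frac{\partial L}{\partial\tau}(\tau,T_{\tau'})\,d\tau .
\end{equation*}
We sum over a partition of $[0,1]$ and let its mesh tend to zero. On each sample path the integrand is bounded and continuous in its second argument, and $T_\tau$ is continuous almost everywhere. With (\ref{eq:flow}) we obtain
\begin{align*}
\varphi(X_1)\ell(U_1)-\varphi(X_0)\ell(U_0)\le\int_0^1\Bigl(&HX_\tau\varphi'(X_\tau)(1-U_\tau)\ell(U_\tau)\\
&+\varphi(X_\tau)U_\tau\ell'(U_\tau)\frac{1-H+HU_\tau}{1-H}\Bigr)d\tau .
\end{align*}
The left side is bounded and has mean zero. The first term of the integrand is integrable and the second is nonnegative. Taking expectations proves (\ref{eq:capacity}).
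\end{proof}

\subsection{Performance Bounds}
\begin{thm}[\textbf{Asymptotically Exact Backlog Bound}]
\label{thm:single}
Consider a constant rate server with spare capacity $c>0$ and fBm traffic with $H\in(\frac12,1)$. With $I$ from (\ref{eq:I}) and $K$ from (\ref{eq:HP}), for all $b$ such that $I(b)>\frac1{2-2H}$ it holds that
\begin{equation*}
\PP[B>b]\le\varepsilon_*(b):=K\Bigl(I(b)-\frac1{2-2H}\Bigr)^{\frac1{2H}-1}e^{-I(b)} .
\end{equation*}
On this range the ratio $\PP[B>b]/\varepsilon_*(b)$ is nondecreasing in $b$, and it tends to one as $b\to\infty$.
\end{thm}
\begin{proof}
Let $d=a/H=2-1/H$ and $m=1/(1-H)$. Denote by
\begin{equation*}
\gamma(u)=1+a(u-1)-u^a\ge0
\end{equation*}
the gap between the concave function $u^a$ and its tangent at one. By Lem.~\ref{lem:time} and $\EE[U\mid X]=1$, for almost all $x>0$,
\begin{equation}
\Delta(x):=f(x)-x\bar F(x)=f(x)\,\EE[\gamma(U)\mid X=x].
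\label{eq:hazard}
\end{equation}
In particular $0\le\Delta\le f$, and integration of $f\ge x\bar F$ gives
\begin{equation}
\bar F(y)\le\bar F(x)\,e^{-(y^2-x^2)/2},\qquad 0\le x\le y.
\label{eq:decay}
\end{equation}

It remains to bound $\Delta$ from above. We apply (\ref{eq:capacity}) with $\ell(u)=\gamma(u)/(u-1)$. By Lem.~\ref{lem:gap} in the appendix this choice is admissible, and for some constant $\alpha$
\begin{equation}
u\ell'(u)(1-H+Hu)\le\frac{a(1-a)}2+\alpha(u-1)+H\gamma(u).
\label{eq:gap}
\end{equation}
The term $\alpha(U-1)$ has conditional mean zero given $X$, and $a(1-a)/2=H(1-H)d$. With (\ref{eq:hazard}) we arrive at
\begin{equation*}
\int_0^\infty x\varphi'(x)\Delta(x)\,dx\le\int_0^\infty\varphi(x)\bigl(d\,f(x)+m\Delta(x)\bigr)dx .
\end{equation*}
Substituting $\varphi(x)=x^m\chi(x)$ and integrating the term with $f$ by parts shows that $\int\chi'(x)D(x)\,dx\le0$ for all smooth $\chi\ge0$ with compact support in $(0,\infty)$, where
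\begin{equation*}
D(x)=x^{m+1}\Delta(x)-d\int_x^\infty y^mf(y)\,dy .
\end{equation*}
Hence $D$ agrees almost everywhere with a nondecreasing function. It is also integrable, since $\Delta\le f$ and $X$ has all moments. It follows that $D\le0$ almost everywhere, that is,
\begin{equation*}
x\Delta(x)\le d\,\bar F(x)\,\EE\bigl[(X/x)^m\bigm|X>x\bigr].
\end{equation*}
By (\ref{eq:decay}), given $X>x$ the variable $E=(X^2-x^2)/2$ is stochastically smaller than an exponential variable with mean one. Since $(X/x)^m\le e^{mE/x^2}$, the conditional expectation is at most $x^2/(x^2-m)$ if $x^2>m$. We conclude that
\begin{equation*}
\frac{f(x)}{\bar F(x)}\le x+\frac{d\cdot x}{x^2-m}\qquad\text{for almost all } x>\sqrt m .
\end{equation*}
Thus $\bar F(x)e^{x^2/2}(x^2-m)^{d/2}$ is nondecreasing for $x>\sqrt m$. With $x^2=2I(b)$ this expression is a constant multiple of $G(b)/\varepsilon_*(b)$. The ratio tends to one by (\ref{eq:HP}), and so it never exceeds one.
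\end{proof}

The constant $K$ cannot be reduced, and the threshold is low for moderate $H$. For $H=\frac34$, the value used in the examples of \cite{rizk09}, Th.~\ref{thm:single} applies as soon as $\varepsilon_a<e^{-2}$. At $\varepsilon_a=10^{-9}$ it gives $\varepsilon_*\approx0.44\,\mathcal{H}_{3/2}\,\varepsilon_a$, and the shift by $1/(2-2H)$ accounts for less than four percent of this value.

The monotonicity also provides lower bounds with the correct power of $b$.

\begin{cor}[\textbf{Matching Lower Bound}]
\label{cor:lower}
If $I(b_1)>\frac1{2-2H}$, then for all $b\ge b_1$
\begin{equation*}
\frac{\bar\Phi(x(b_1))}{\varepsilon_*(b_1)}\,\varepsilon_*(b)\le\frac{G(b_1)}{\varepsilon_*(b_1)}\,\varepsilon_*(b)\le G(b)\le\varepsilon_*(b).
\end{equation*}
\end{cor}
Pickands' constant cancels in both lower bounds, so the leftmost expression is explicit. The middle one shows that the accuracy of $\varepsilon_*$ at a single level $b_1$, where overflows are frequent enough to be simulated, carries over to all higher levels.

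\section{Leftover Service under FBM Cross Traffic}
\label{sec:leftover}
A backlog bound is equivalent to an affine sample path envelope. For an envelope rate $r>\lambda$ and $c=r-\lambda$ we have
\begin{equation*}
\PP\Bigl[\sup_{s\le t}\{A(s,t)-r(t-s)\}>b\Bigr]=G(b).
\end{equation*}
A server with capacity $C$ and cross traffic $A$ therefore offers a through flow the leftover service curve $(C-r)t$ in the sense of \cite{ciucu06}, with deficit profile $\varepsilon_*(b)$ on the range of Th.~\ref{thm:single}.

To compose systems, the guarantee has to hold simultaneously for intervals that end at any earlier time. This is achieved by relaxing it at a rate $\delta>0$. In \cite{ciucu06,rizk09} the relaxed profile is estimated by integration, which for fBm costs a factor of the order of $b^a/\delta$. The next lemma shows that asymptotically there is no cost. We state it with time counted backwards from the present.

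\begin{lem}[\textbf{Relaxed Leftover Service}]
\label{lem:relaxed}
For $\delta>0$ let $\tilde Q=\sup_{0\le s\le t}\{Z(t)-Z(s)-c(t-s)-\delta s\}$. Then $\PP[\tilde Q>b]\sim G(b)$ as $b\to\infty$.
\end{lem}
\begin{proof}
Taking $s=0$ shows $\PP[\tilde Q>b]\ge G(b)$. Fix $\zeta\in(a,a/H)$ and divide the range of $s$ into intervals of length $b^\zeta$. By stationarity
\begin{equation*}
\PP[\tilde Q>b]\le\sum_{j\ge0}\PP\Bigl[\sup_{s\in[0,b^\zeta]}V(s)>b+j\delta b^\zeta\Bigr]\le(1+o(1))\sum_{j\ge0}G(b+j\delta b^\zeta).
\end{equation*}
In the second step we applied (\ref{eq:Pit}) at each level $y\ge b$ with $T(y)=y^\zeta\ge b^\zeta$. By (\ref{eq:decay}) the terms with $j\ge1$ sum to at most
\begin{equation*}
\frac{G(b)}{\delta b^\zeta}\int_b^\infty e^{I(b)-I(y)}dy=G(b)\,\mathcal{O}(b^{a-\zeta})=o(G(b)). \qedhere
\end{equation*}
\end{proof}

\section{End-to-End Performance Bounds}
\label{sec:e2e}
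We consider the line topology of \cite{rizk09}. A through flow with constant rate $\lambda^{th}>0$ traverses $n$ servers with capacity $C$. Server $i$ carries fBm cross traffic $A_i$ with parameters $\lambda,\sigma,H$ that leaves after one hop. The $A_i$ are independent, and now $c=C-\lambda-\lambda^{th}>0$. The through flow receives exactly the leftover service, that is, its departures satisfy $D_0(t)=\lambda^{th}t$ and
\begin{equation*}
D_i(t)=\inf_{s\le t}\{D_{i-1}(s)+C(t-s)-A_i(s,t)\}.
\end{equation*}
This models priority for the cross traffic. If the equality is replaced by $\ge$, as for a general leftover service guarantee, the upper bounds below remain valid.

We insert the equations into each other, reverse time, and renumber the systems. The end-to-end backlog $D_0(t)-D_n(t)$ is then distributed as
\begin{equation}
B_n=\sup_{0=t_0\le t_1\le\dots\le t_n}\;\sum_{i=1}^nS_i(t_{i-1},t_i),\qquad S_i(s,t)=Z_i(t)-Z_i(s)-c(t-s),
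\label{eq:Bn}
\end{equation}
with independent fBm processes $Z_i$. We put $B_0=0$ and note that $\PP[B_1>b]=G(b)$. Since the through flow has a constant rate, the end-to-end delay of the departing data is $B_n/\lambda^{th}$, and all results translate directly to delays. We call $(t_0,\dots,t_n)$ a path and the sum in (\ref{eq:Bn}) its weight. The supremum is attained because $Z_i(t)/t\to0$.

\subsection{Per-hop Constant}
\begin{lem}[\textbf{Linear Growth}]
\label{lem:linear}
The constant $\mu=\sup_n\EE B_n/n$ is positive and finite, and $B_n/n\to\mu$ in probability. It has the form $\mu=\mu_H(\sigma/c^H)^{1/(1-H)}$ where $\mu_H$ depends only on $H$. For all $n\ge1$ and $b\ge n\mu$
\begin{equation}
\PP[B_n>b]\le\exp\Bigl(-\bigl(1-(n\mu/b)^{1-H}\bigr)^2I(b)\Bigr).
\label{eq:coarse}
\end{equation}
\end{lem}
\begin{proof}
Rescaling time by $t^*$ shows that $\PP[B_n>b]=\PP[X_n>x(b)]$ for all $b>0$, where
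\begin{equation*}
X_n=\sup_{0=t_0\le\dots\le t_n}\frac{\sum_i\bigl(Z_i(t_i)-Z_i(t_{i-1})\bigr)}{1-H+Ht_n}.
\end{equation*}
Hence $x(B_n)$ has the law of $X_n$. The numerator has variance $\sum_i(t_i-t_{i-1})^{2H}\le t_n^{2H}\le(1-H+Ht_n)^2$, so that (\ref{eq:borell}) applies to $X_n$. Let $L_n(t)\ge0$ be the supremum of the numerator over paths with $t_n\le t$. By Lem.~\ref{lem:chain} in the appendix $\EE L_n(t)\le\alpha_Hn^{1-H}t^H$, and therefore
\begin{equation*}
\EE X_n\le\frac{\EE L_n(1)}{1-H}+\sum_{j\ge1}\frac{\EE L_n(2^j)}{H2^{j-1}}=\mathcal{O}(n^{1-H}).
\end{equation*}
By (\ref{eq:borell}), the difference between $X_n/n^{1-H}$ and its bounded mean tends to zero in every $L^p$ with $p<\infty$. As $B_n/n$ is distributed as a constant times $(X_n/n^{1-H})^{1/(1-H)}$, we find that $\EE B_n/n$ is bounded and $(B_n-\EE B_n)/n\to0$ in $L^1$.

Take an optimal path through the first $n$ systems, say one with the smallest end time, and continue it optimally through $k$ further systems. The end time is independent of these systems, and their increments are stationary. The continuation therefore has the law of $B_k$, and $\EE B_{n+k}\ge\EE B_n+\EE B_k$. By superadditivity $\EE B_n/n\to\mu\ge\EE B_1>0$. The form of $\mu$ follows since the law of $X_n$ depends only on $n$ and $H$.

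Finally, $x(\cdot)$ is concave and increasing, so that $\EE X_n\le x(\EE B_n)\le x(n\mu)$. Now (\ref{eq:borell}) gives (\ref{eq:coarse}).
\end{proof}

\subsection{Reduction to Isolated Systems}
The bound (\ref{eq:coarse}) does not have the correct exponent when $b$ is of the order of $n$, and it does not have the correct prefactor even for fixed $n$. The following theorem settles both. Let $M_n$ be the maximum of $n$ independent copies of $B_1$, so that $\PP[M_n>b]=1-(1-G(b))^n$.

\begin{thm}[\textbf{End-to-end Backlog}]
\label{thm:e2e}
Consider the tandem (\ref{eq:Bn}) of identical systems with independent fBm cross traffic, $H\in(\frac12,1)$, and a constant rate through flow. Let $0\le\kappa'<\mu<\kappa$ and $\eta>0$. There exists $b_0$, which does not depend on $n$, such that for all $n\ge1$ and all $b\ge b_0$
\begin{align}
\PP[B_n>\kappa n+b]&\le(1+\eta)\,\PP[M_n>b]\le(1+\eta)\,n\,\varepsilon_*(b),\label{eq:upper}\\
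\PP[B_n>\kappa'n+b]&\ge(1-\eta)\,\PP[M_n>b].\label{eq:lower}
\end{align}
\end{thm}
\begin{proof}
The second inequality in (\ref{eq:upper}) follows from Th.~\ref{thm:single}. We prove the first one in Steps 1 to 4 and (\ref{eq:lower}) in Step 5. All estimates are for $b\to\infty$ and are uniform in $n$. We use that $G(y)\le e^{-I(y)}$ by (\ref{eq:decay}), and that $e^{-I(b)}/G(b)$ grows only polynomially by (\ref{eq:HP}). Put
\begin{equation*}
k=\lceil b^{a/2}\rceil .
\end{equation*}
For every $\alpha>0$ the term $e^{-\alpha I(k)}$ decays faster than any power of $b$.

\emph{Step 1: Long tandems and long paths.} By (\ref{eq:coarse}) there is a constant $\Lambda$ such that $\PP[B_n>\kappa n]\le e^{-2I(b)}=o(G(b))$ for all $n>\Lambda b$. As $\PP[M_n>b]\ge G(b)$, we may assume $n\le\Lambda b$. In this range $\PP[M_n>b]\sim nG(b)$.

If an optimal path ends after time $b^2$, its weight at spare capacity $c/2$ exceeds $cb^2/2$. By (\ref{eq:coarse}) at spare capacity $c/2$ this has probability $o(G(b))$. It suffices to show that $\PP[\mathcal{E}]\le(1+o(1))nG(b)$, where $\mathcal{E}$ is the event that some path with $t_n\le b^2$ has weight greater than $\kappa n+b$.

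\emph{Step 2: Tails of partial paths.} For a set $J$ of consecutive systems let $B^*_J\ge0$ be the largest weight of a path through $J$ that starts at an arbitrary time and has all its times in $[0,b^2]$. Write $Q_i^*=B^*_{\{i\}}$. Clearly $B_J^*\le\sum_{i\in J}Q_i^*$. Dividing $[0,b^2]$ into unit intervals and using (\ref{eq:Pit}) we get
\begin{equation}
\PP[Q_i^*>y]\le2\lceil b^2\rceil e^{-I(y)},\qquad y\ge k.
\label{eq:nodetail}
\end{equation}

By the form of $\mu$ in Lem.~\ref{lem:linear}, we can fix $\delta\in(0,c)$ so small that the per-hop constant at spare capacity $c-\delta$ is still below $\kappa$. Let $B^\delta_l$ denote (\ref{eq:Bn}) for the first $l$ systems at this spare capacity. We claim that there is $\alpha_1>0$ such that both $Y=B_l^\delta$ and $Y=B^*_J$ with $|J|\le l$ satisfy
\begin{equation}
\PP[Y>\kappa l+y]\le e^{-\alpha_1I(l+y)}\qquad\text{if } y\ge0 \text{ and } l+y\ge k/2.
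\label{eq:parttail}
\end{equation}
For $B_l^\delta$ this follows directly from (\ref{eq:coarse}). For $B_J^*$ consider first the paths that start in $[0,1]$. Place an additional independent system $0$ in front of $J$, and choose $y_0$ such that $\min_{s\in[0,1]}S_0(0,s)\ge-y_0$ with probability at least $\frac12$. On this event each of the paths extends to a path that starts at time zero, at a loss of at most $y_0$. By independence, and by stationarity for the other unit intervals,
\begin{equation*}
\PP[B_J^*>\kappa l+y]\le2\lceil b^2\rceil\,\PP[B_{l+1}>\kappa l+y-y_0].
\end{equation*}
For large $l+y$ the last threshold is at least $\frac{\kappa+\mu}{2}(l+1)$ and at least a constant multiple of $l+y$. Now (\ref{eq:coarse}) proves (\ref{eq:parttail}), where the factor $2\lceil b^2\rceil$ is absorbed by decreasing $\alpha_1$.

Put $\alpha_2=\alpha_1/4$ and fix $\rho\in(0,1)$ with $(1-\rho)^a\le\alpha_2/4$.

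\emph{Step 3: No system has a large burst.} We show that
\begin{equation}
\PP\bigl[\mathcal{E},\ \max\nolimits_iQ_i^*\le\rho b\bigr]=o(G(b)).
\label{eq:noburst}
\end{equation}
Fix $\xi\in(0,1)$ with $(1-\xi)^2\rho^{-a}>1$, and let
\begin{equation*}
\theta_1=(1-\xi)\frac{I(\rho b)}{\rho b}=(1-\xi)\rho^{-a}\frac{I(b)}b,\qquad\theta=(1-\xi)\theta_1 .
\end{equation*}
Then $\theta_1k^2=\mathcal{O}(1)$, and by concavity $\theta_1y\le(1-\xi)I(y)$ for $y\le\rho b$. With (\ref{eq:nodetail}),
\begin{equation*}
\EE\bigl[e^{\theta_1Q_i^*};Q_i^*\le\rho b\bigr]\le e^{\theta_1k}+\int_k^{\rho b}\theta_1e^{\theta_1y}\,\PP[Q_i^*>y]\,dy\le e^{\theta_1k}+2\lceil b^2\rceil\theta_1b\,e^{-\xi I(k)} .
\end{equation*}
The $k$-th power of the right side is bounded.

Partition the systems into $\lceil n/k\rceil$ blocks $J$ of at most $k$ consecutive systems. Let $\mathcal{F}_J$ be the event that $Q_i^*\le\rho b$ for all $i\in J$. By independence and the last estimate, $\EE[e^{\theta_1B_J^*};\mathcal{F}_J]=\mathcal{O}(1)$. We distinguish whether or not $B_J^*\le\kappa k$, and use H\"older's inequality and (\ref{eq:parttail}) to obtain
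\begin{equation*}
\EE\bigl[e^{\theta(B_J^*-\kappa k)};\mathcal{F}_J\bigr]\le1+\EE\bigl[e^{\theta_1B_J^*};\mathcal{F}_J\bigr]^{1-\xi}\,\PP[B_J^*>\kappa k]^{\xi}=1+\mathcal{O}\bigl(e^{-\xi\alpha_1I(k)}\bigr).
\end{equation*}
There are at most $\Lambda b$ blocks, so the product of these expectations is bounded. The blocks are independent, and on $\mathcal{E}$ we have $\sum_J(B_J^*-\kappa k)>b-\kappa k$. By Chernoff's bound the probability in (\ref{eq:noburst}) is $\mathcal{O}(e^{-\theta b})$. Since $\theta b/I(b)$ is a constant greater than one, (\ref{eq:noburst}) follows.

\emph{Step 4: System $i$ has a large burst.} Define $\tilde Q_i$ from $Z_i$ as in Lem.~\ref{lem:relaxed}, and let
\begin{equation*}
R_i=B^\delta_{i-1}+B^*_{\{i+1,\dots,n\}}-\kappa n ,
\end{equation*}
where an empty set of systems contributes zero. Consider a path with $t_n\le b^2$. Its weight at the first $i-1$ systems is at most $B^\delta_{i-1}-\delta t_{i-1}$, and its weight at system $i$ is at most $\tilde Q_i+\delta t_{i-1}$. Hence $\mathcal{E}$ implies $\tilde Q_i+R_i>b$. The variable $R_i$ is independent of $(\tilde Q_i,Q_i^*)$, and by (\ref{eq:parttail})
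\begin{equation*}
\PP[R_i>y]\le2e^{-\alpha_1I(y/2)}\le e^{-\alpha_2I(y)},\qquad y\ge k.
\end{equation*}
Splitting according to the value of $R_i$ gives
\begin{align}
\PP[\mathcal{E},\,Q_i^*>\rho b]\le\PP[\tilde Q_i>b-k]&+\sum_{y=k}^{\lfloor(1-\rho)b\rfloor}e^{-\alpha_2I(y)}\,\PP[\tilde Q_i>b-y-1]\notag\\
&+e^{-\alpha_2I((1-\rho)b)}\,\PP[Q_i^*>\rho b].
\label{eq:split}
\end{align}
The first term is $(1+o(1))G(b)$ by Lem.~\ref{lem:relaxed} and (\ref{eq:longtail}). For real $y\in[1,(1-\rho)b]$, concavity of $I$ and the choice of $\rho$ yield
\begin{equation*}
I(b)-I(b-y-1)\le\frac{2y}bI(b)=2\Bigl(\frac yb\Bigr)^aI(y)\le\frac{\alpha_2}2I(y).
\end{equation*}
By Lem.~\ref{lem:relaxed} we have $\PP[\tilde Q_i>z]\le2e^{-I(z)}$ for large $z$. Together with (\ref{eq:nodetail}), the remaining terms of (\ref{eq:split}) are thus $\mathcal{O}\bigl(b^2e^{-\alpha_2I(k)/2}e^{-I(b)}\bigr)=o(G(b))$. Summing over $i$ and adding (\ref{eq:noburst}) proves (\ref{eq:upper}).

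\emph{Step 5: Lower bound.} Fix $\nu\in(0,1)$. By Lem.~\ref{lem:linear} and $B_l\ge0$ there is $y_1\ge0$ such that $\PP[B_l<\kappa'l-y_1]\le\nu$ for all $l\ge0$.

For each $i$ we construct a path in three parts. It follows an optimal path through the first $i-1$ systems, with weight $B_{i-1}$. From its end time it continues optimally through system $i$ alone, with weight $V_i$. From there it continues optimally through the remaining systems, with weight $B_i'$. Ties are resolved by the smallest end time. By stationarity of the increments, $V_i$ has the law of $B_1$ and is independent of $Z_1,\dots,Z_{i-1}$. Since $V_i$ is determined by $Z_1,\dots,Z_i$, the $V_i$ are independent. Likewise $B_i'$ has the law of $B_{n-i}$ and is independent of $Z_1,\dots,Z_i$.

Let $b'=b+2y_1+\kappa'$ and $g=G(b')$. The events
\begin{equation*}
\bigl\{V_1,\dots,V_{i-1}\le b'<V_i,\quad B_{i-1}\ge\kappa'(i-1)-y_1,\quad B_i'\ge\kappa'(n-i)-y_1\bigr\}
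\end{equation*}
are disjoint, and each implies $B_n>\kappa'n+b$. The $i$-th event has probability at least $g((1-g)^{i-1}-2\nu)$. We sum over $i\le N=\min\{n,\lceil\nu^{-1/2}/g\rceil\}$. With $p=1-(1-g)^n\ge\frac12\min\{1,ng\}$ we have $Ng\le4\nu^{-1/2}p$, and hence
\begin{equation*}
\PP[B_n>\kappa'n+b]\ge1-(1-g)^N-2\nu Ng\ge\bigl(1-e^{-1/\sqrt\nu}-8\sqrt\nu\bigr)\,p .
\end{equation*}
By concavity of $s\mapsto1-(1-s)^n$ it holds that $p\ge(g/G(b))\,\PP[M_n>b]$, and $g/G(b)\to1$ by (\ref{eq:longtail}). Choosing $\nu$ small proves (\ref{eq:lower}).
\end{proof}

The constant $\mu$ is the exact threshold. As $B_n/n\to\mu$, no bound of the form $\PP[B_n>\kappa n+b]\le(1+\eta)n\varepsilon_*(b)$ can hold for all $n$ and all large $b$ if $\kappa<\mu$. LRD is essential, too. For $H=\frac12$ the backlog $B_1$ is exponential and $B_2$ dominates a sum of two independent copies of it. Hence $\PP[B_2>2\kappa+b]/\PP[M_2>b]$ diverges for every $\kappa$.

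\subsection{Scaling of End-to-end Backlog and Delay}
\begin{cor}[\textbf{Exact Scaling}]
\label{cor:scaling}
Under the assumptions of Th.~\ref{thm:e2e} the following hold.
\begin{enumerate}
\item[(a)] If $b\to\infty$ and $n=o(b^{2H-1})$, in particular if $n$ is fixed, then $\PP[B_n>b]\sim n\,\varepsilon_*(b)$.
\item[(b)] For every $y>0$ it holds that $n^{2H-2}\log\PP[B_n>n(\mu+y)]\to-I(y)$ as $n\to\infty$.
\item[(c)] Let $q_n(\varepsilon)=\inf\{b:\PP[B_n>b]\le\varepsilon\}$. If $n+1/\varepsilon\to\infty$ in any manner with $\varepsilon\le\frac12$, then
\begin{equation*}
q_n(\varepsilon)\sim n\mu+b_\varepsilon,\qquad b_\varepsilon=(1-H)\Bigl(\frac Hc\Bigr)^{\frac H{1-H}}\Bigl(2\sigma^2\log\frac1\varepsilon\Bigr)^{\frac1{2-2H}} .
\end{equation*}
\end{enumerate}
\end{cor}
\begin{proof}
For (a) apply (\ref{eq:upper}) at the level $b-\kappa n$ and (\ref{eq:lower}) with $\kappa'=0$, and use (\ref{eq:longtail}). For (b) let $\delta>0$ be small. By Th.~\ref{thm:e2e} with $\kappa=\mu+\delta$ and $\kappa'=\mu-\delta$, the probability lies between $\frac12G((y+\delta)n)$ and $2nG((y-\delta)n)$ for large $n$. Use (\ref{eq:HP}) and let $\delta\to0$.

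For (c) note that $I(b_\varepsilon)=\log(1/\varepsilon)$ and $s=n\mu+b_\varepsilon\to\infty$. Fix $\delta\in(0,1)$. By (\ref{eq:upper}) with $\kappa=(1+\delta)\mu$ and concavity of $I$,
\begin{equation*}
\PP[B_n>(1+2\delta)s]\le2ne^{-I(b_\varepsilon+\delta s)}\le2n\varepsilon\,e^{I(s)-I((1+\delta)s)} .
\end{equation*}
This is at most $\varepsilon$ for large $s$, because $n\le s/\mu$. For the converse suppose first that $b_\varepsilon\le\delta s$. Then $n$ is large, and Lem.~\ref{lem:linear} and $\varepsilon\le\frac12$ give $q_n(\varepsilon)\ge(1-\delta)n\mu\ge(1-\delta)^2s$. Otherwise $b_\varepsilon$ is large, and (\ref{eq:lower}) and (\ref{eq:HP}) give $\PP[B_n>(1-\delta)s]\ge\frac12G((1-\delta)b_\varepsilon)>\varepsilon$.
\end{proof}

Part (c) answers the question on independence raised in \cite{rizk09}. The bound derived there, which needs no independence, is of the order of $n(\log(n/\varepsilon))^{1/(2-2H)}$, so that path length and reliability multiply. Under independence they add. The term $b_\varepsilon$ is exactly the buffer that the Weibull approximation prescribes for one system at the full spare capacity $c$. Part (b) shows that the same single system exponent governs deviations that are proportional to the length of the path.

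\section{Conclusions}
\label{sec:conclusions}
For a constant rate server fed with LRD fBm traffic we showed that the exact tail asymptote, after an explicit shift of its prefactor, is a guaranteed upper bound above an explicit threshold, and that its relative error decreases to zero. The proof expresses the hazard rate of the backlog through the spread of the build-up time and bounds this spread by varying the capacity along a fixed sample path.

For a constant rate flow across identical systems with independent fBm cross traffic we reduced the tail of the end-to-end backlog and delay to a constant per hop plus the largest of $n$ isolated queues, uniformly in $n$. The constant $\mu_H$ is given as a limit, and we have not computed the threshold $b_0$ in Th.~\ref{thm:e2e}. Explicit values for both, as well as the extension to bursty through flows, remain open.

\section*{Appendix}
\begin{lem}[\textbf{Concavity Gap}]
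\label{lem:gap}
Let $\gamma(u)=1+a(u-1)-u^a$. The function $\ell(u)=\gamma(u)/(u-1)$, with $\ell(1)=0$, is smooth, increasing, and bounded on $(0,\infty)$. It satisfies (\ref{eq:gap}) with a constant $\alpha$ that depends only on $H$.
\end{lem}
\begin{proof}
Let $\omega(dr)=\frac{\sin\pi a}{\pi}\,r^{1-a}(1-r)^a\,dr$ on $(0,1)$. Euler's Beta integral and the reflection formula give
\begin{equation*}
\int r^j\omega(dr)=\frac{a(1-a)(2-a)\cdots(j+1-a)}{(j+2)!}=(-1)^{j+1}\binom a{j+2},\qquad j\ge0 .
\end{equation*}
In particular $\omega$ has total mass $a(1-a)/2$. With $z=u-1$ it follows from the binomial series for $|z|<1$, and by analyticity for all $z>-1$, that
\begin{equation*}
\gamma(u)=\int\frac{z^2}{1+rz}\,\omega(dr),\qquad\ell(u)=\int\frac z{1+rz}\,\omega(dr),\qquad\ell'(u)=\int\frac{\omega(dr)}{(1+rz)^2}>0 .
\end{equation*}
The limits of $\ell$ at zero and at infinity are $a-1$ and $a$.

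Fix $r$ and put $y=z/(1+rz)$ and $w=z^2/(1+rz)\ge0$. Then $y=z-rw$, and $(1-r)y^2\le w$ because $1+rz\ge1-r$. Hence
\begin{align*}
\frac{(1+z)(1+Hz)}{(1+rz)^2}&=1+(1+H-2r)y+(1-r)(H-r)y^2\\
&\le1+(1+H-2r)z+\bigl(\max\{H-r,0\}-r(1+H-2r)\bigr)w .
\end{align*}
The coefficient of $w$ is at most $H$ if $r\le H$, and at most $1-H\le H$ if $r>H$. Since $u(1-H+Hu)=(1+z)(1+Hz)$, integration with respect to $\omega$ proves (\ref{eq:gap}) with $\alpha=\int(1+H-2r)\,\omega(dr)$.
\end{proof}

\begin{lem}[\textbf{Expected Path Weight}]
\label{lem:chain}
Let $Z_1,\dots,Z_n$ be independent fBm processes with $\sigma=1$, and let $L_n(t)$ be the supremum of $\sum_i(Z_i(t_i)-Z_i(t_{i-1}))$ over $0=t_0\le\dots\le t_n\le t$. Then $\EE L_n(t)\le\alpha_Hn^{1-H}t^H$ where $\alpha_H$ depends only on $H$.
\end{lem}
\begin{proof}
By self-similarity we may take $t=1$, and by continuity we may take the $t_i$ to be dyadic rationals. Split each $[t_{i-1},t_i]$ into its maximal dyadic subintervals. At most two of them have any given length.

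Fix $N=2^j$ and let $l=\min\{N,2n\}$. The subintervals of length $1/N$ that a path uses are distinct, their system indices are nondecreasing from left to right, and each index occurs at most twice. Such a configuration is determined by a subset of the $N$ intervals and an equally large subset of $2n$ slots, two for each system. The number of configurations is thus at most
\begin{equation*}
\sum_s\binom Ns\binom{2n}s=\binom{N+2n}l\le\Bigl(\frac{e(N+2n)}l\Bigr)^l .
\end{equation*}
A configuration has at most $l$ intervals. By independence of the systems, the sum of its increments is centered Gaussian with variance at most $2lN^{-2H}$. The expected maximum of $M$ centered Gaussian variables with variances at most $v$ is at most $\sqrt{2v\log M}$. With $r=N/(2n)$, the intervals of length $1/N$ therefore contribute to $\EE L_n(1)$ at most
\begin{equation*}
2lN^{-H}\sqrt{\log\frac{e(N+2n)}l}=2(2n)^{1-H}\min\{r^{1-H},r^{-H}\}\sqrt{1+\log\bigl(1+\max\{r,1/r\}\bigr)} .
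\end{equation*}
As $j$ varies, $r$ runs through a geometric sequence with ratio two. The sum over $j\ge0$ is hence bounded by $n^{1-H}$ times a constant that depends only on $H$.
\end{proof}
\end{document}
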